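# Sharp Thresholds for Balancing Utility and Fairness with Deletion-Robust Optima or Small Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Bicriteria Submodular Maximization (BSM), introduced by Wang, Li, Bonchi, and Wang, asks for $k$ items that serve both the average user and the worst-off of $c$ groups. Some instances have no constant-factor solution, and general algorithms lose a logarithmic factor in the budget. We determine how much loss remains when fairness does not hinge on a few items.

Take as the fairness benchmark the best value that $k$ items retain after any $r$ deletions. Suppose that $\ln c\le\lambda r$, with $\lambda$ fixed and $r$ large. Reaching fixed fractions $\alpha$ of the optimal utility and $\beta$ of this benchmark takes, in the worst case, $\big(\alpha+\frac{1-e^{-\lambda}}{1-e^{-\lambda/\beta}}+o(1)\big)k$ items. A deterministic greedy algorithm uses $\big(\ln\frac1{1-\alpha}+\ln\frac1{1-\beta}+\lambda+o(1)\big)k$ items, and this constant is optimal in polynomial time unless P = NP.

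We also find both thresholds against the ordinary fairness optimum when no item gives a group more than $1/L$ of that optimum, $\ln c\le\lambda L$, and $L$ is large. For $k$ items and fairness alone, the optimal ratio then solves $\mathrm{KL}(\beta\,\|\,1-1/e)=\lambda$ when $\lambda<1$, and is zero when $\lambda\ge1$. All lower bounds hold for maximum coverage.

## 1 Introduction

An algorithm can serve a population well on average while neglecting some of its groups. Wang et al. [17] formalized this conflict for users whose utilities have diminishing returns. Their BSM problem selects $k$ items to maximize the average utility $f$, subject to a floor on the average utility $g$ of the worst-off among $c$ groups.

They showed that some instances have no solution within constant factors of both optima, and they gave two algorithms with instance-dependent guarantees. Both guarantees measure fairness against the optimum for a logarithmically smaller budget. The second algorithm also returns up to $k\ln(c/\varepsilon)$ items.

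In their counterexample, each minority group depends on a single item. Applications can offer more slack:

- **Maximum coverage.** Users may be covered several times, or each set may cover only a small part of each group.
- **Influence maximization.** A campaign may remain fair when a few seeds decline to participate.
- **Facility location.** Users may have several facilities of similar quality nearby.

We ask how far the results of [17] can be improved given such slack, and we study two standard ways to measure it. In the *robust model*, the benchmark is the best fairness that $k$ items retain after any $r$ deletions. The output itself need not survive deletions. In the *fine model*, the benchmark is the ordinary fairness optimum, and no item gives any group more than $1/L$ of it. We call $r$ or $L$ the *level*, and we call $\ln c$ divided by the level the *load*.

**Contributions & Roadmap.** Suppose the load is at most $\lambda$. We seek at most $bk$ items that attain an $\alpha$ fraction of the optimal utility and a $\beta$ fraction of the benchmark. Write

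$$\mathrm{KL}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad \mu(\lambda,\beta)=\frac{1-e^{-\lambda}}{1-e^{-\lambda/\beta}},$$

and let $\rho(\lambda,\beta)\in(\beta,1)$ solve $\mathrm{KL}(\beta\|\rho)=\lambda$. For fixed $\alpha,\beta,\lambda$ and large level, Table 1 gives the exact thresholds on $b$.

**Table 1.** Budget thresholds. Optimality of $b_{\mathrm P}$ assumes P ≠ NP.

| Model | $b_\exists$: a solution always exists | $b_{\mathrm P}$: it can be found in polynomial time |
|---|---|---|
| Robust | $\alpha+\mu(\lambda,\beta)$ | $\ln\frac1{1-\alpha}+\ln\frac1{1-\beta}+\lambda$ |
| Fine | $\alpha+\rho(\lambda,\beta)$ | $\ln\frac1{1-\alpha}+\ln\frac1{1-\rho(\lambda,\beta)}$ |

In both models, $k$ items allow a constant fairness ratio in polynomial time exactly when $\lambda<1$, assuming P ≠ NP. The critical level is therefore $\ln c$.

The proofs have three parts:

1. A sharp sampling inequality for deletion-robust submodular functions, and examples matching both existence thresholds (Section 3).
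2. Two deterministic greedy algorithms, whose guarantees hold for any number of groups and at every level (Section 4).
3. A deterministic reduction matching both algorithms asymptotically (Section 5).

## 2 Related Work

**Robust Submodular Maximization.** Krause et al. [8] proved that maximizing the minimum of many submodular functions is inapproximable. They introduced Saturate, whose truncation we use. Ratios near $1-1/e$ are known for constant $c$ [3], for $c=o(k/\log^3k)$ [16], and for $k=\Omega(\varepsilon^{-3}c\log c)$ [15]. Bajpai et al. [2] treat larger budgets for constant $c$.

The closest result is by Spaeh and Miyauchi [15, Theorem 4.2]. In the fine model, their randomized algorithm has ratio $1-1/e-2\sqrt{\ln(2c)/L}$, which is vacuous from load $0.1$ onward. Our asymptotic ratio is about $0.41$ at load $0.1$. It stays positive at every load below $1$, and it is optimal.

**Deletion-Robust Optimization.** The deletion-robust objective comes from [8], and Orlin et al. [13] studied it for a single function. Nguyen and Thai [11] require the output to satisfy many groups after deletions, and they prove $(1-\varepsilon)\ln c$ hardness. We require robustness only of the benchmark. A logarithm divided by the available slack also appears for linear covering programs with large right-hand sides [4].

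**Optimization with More Than One Objective.** Ohsaka and Matsuoka [12] maximize one submodular function under a floor on another. Dividing the budget between objectives appears in [7, 17]. Our lower bounds show that this division is asymptotically optimal in both models, given the right fairness stage.

**Potential Methods.** Greedy minimization of powers is familiar from load balancing [1]. Our exponential potential is a pessimistic estimator in the sense of Raghavan [14] and Young [18]. Our reduction starts from Feige's theorem [6], and one gadget borrows the product structure of his partition systems.

## 3 Problem Statement

Let $V$ be a set of $n$ items. There are $m$ users, partitioned into $c$ groups. Each user has a normalized, monotone, submodular utility on $2^V$, given by an oracle. Let $f$ be the average over all users, let $f_i$ be the average over group $i$, and let $g=\min_i f_i$. The maxima of $f$ and $g$ over sets of size $k$ are $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$. We write $S+v=S\cup\{v\}$, $h(v\mid S)=h(S+v)-h(S)$, and $x_+=\max\{x,0\}$.

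An instance comes with an integer level and has a benchmark $G$:

- In the **robust model**, the level is $r<k$, and $G=\max_{|O|=k}g_r(O)$, where $g_r(O)=\min_{|R|\le r}g(O\setminus R)$.
- In the **fine model**, the level is $L\ge1$, and $G=\mathtt{OPT}_g>0$. We are promised that $f_i(\{v\})\le G/L$ for all $i$ and $v$.

In both models, $k$ is at least the level.

**Problem 1.** Find an *$(\alpha,\beta,b)$-solution*: a set $S$ with $f(S)\ge\alpha\,\mathtt{OPT}_f$, $g(S)\ge\beta G$, and $|S|\le bk$.

For $G=\mathtt{OPT}_g$ and $b=1$, this is the approximation notion of [17], with their balance factor $\tau$ absorbed into $\beta$.

**Example 3.1.** Let $k=n=4$. One group has four users, each covered by a different item. A second group has one user, covered by two items. The robust benchmark is $1$, $3/4$, and $0$ for $r=0,1,2$. The first group is protected by small contributions and the second by duplication. Our hard instances for the robust model mix these two kinds of protection.

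**Theorem 3.2.** *Fix $\alpha\in[0,1)$, $\beta\in(0,1)$, and $\lambda,b>0$. In either model, consider instances of load at most $\lambda$, and take $b_\exists$ and $b_{\mathrm P}$ from Table 1.*

*(a) If $b>b_\exists$, every instance of sufficiently large level has an $(\alpha,\beta,b)$-solution.*

*(b) If $b<b_\exists$, there are maximum coverage instances of arbitrarily large level with no such solution.*

*(c) If $b>b_{\mathrm P}$, a deterministic polynomial-time algorithm finds such a solution on every instance of sufficiently large level.*

*(d) If $b<b_{\mathrm P}$, no algorithm as in (c) exists unless P = NP, even for maximum coverage.*

Here "sufficiently large" means above a constant depending only on $\alpha,\beta,\lambda,b$. We prove (a) and (b) in this section, starting with a sampling inequality that needs no bound on marginal values.

**Lemma 3.3.** *Let $h$ be normalized, monotone, and submodular. Suppose $h(O\setminus R)\ge T$ whenever $|R|\le r$. Form $S$ by keeping each item of $O$ independently with probability $t=\mu(\lambda,\beta)$. Then*

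$$\Pr[h(S)<\beta T]\le e^{-\lambda r}.$$

*Proof.* Toss the coins in an adaptive order. At step $j$, choose the unprocessed item with the largest marginal value $\delta_j$ over the items kept so far, and toss its coin. The outcomes are still independent, and submodularity gives $\delta_1\ge\delta_2\ge\dots\ge0$.

Let $K$ be the set of steps that keep their item. Let $R$ contain the first $r$ dropped items, or all dropped items if there are fewer. Let $W$ be the set of steps that drop an item outside $R$. Then

$$h(S)=\sum_{j\in K}\delta_j,\qquad T\le h(O\setminus R)\le\sum_{j\in K}\delta_j+\sum_{j\in W}\delta_j .$$

If $h(S)<\beta T$, it follows that $\beta\sum_{j\in W}\delta_j>(1-\beta)\sum_{j\in K}\delta_j$. The sequence $(\delta_j)$ is a nonnegative combination of indicators of prefixes. Hence some prefix $[j]$ satisfies

$$\beta\,|W\cap[j]|>(1-\beta)\,|K\cap[j]|.$$

This prefix meets $W$, so it also contains the first $r$ drops.

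Let $Z_j$ be the walk from $0$ that moves by $+1$ at each drop and by $1-1/\beta$ at each keep. We have shown that failure implies $Z_j>r$ for some $j$. The definition of $\mu$ gives

$$(1-t)e^{\lambda}+te^{\lambda-\lambda/\beta}=1. \tag{1}$$

Thus $e^{\lambda Z_j}$ is a nonnegative martingale of mean $1$. Doob's maximal inequality completes the proof, as in Lundberg's classical ruin bound. ∎

*Proof of Theorem 3.2(a).* Let $O$ attain $G$, and form $S$ by sampling $O$ at rate $t$. We choose $t<b-\alpha$ as follows.

In the robust model, take $t=\mu(\lambda',\beta)$ with $\lambda'$ slightly above $\lambda$. By Lemma 3.3, $\Pr[g(S)<\beta G]\le ce^{-\lambda'r}$, which tends to $0$.

In the fine model, take $t$ slightly above $\rho(\lambda,\beta)$. Fix a group $i$ and an order on $O$. Let $w_v\in[0,1]$ be $L/G$ times the marginal $f_i$-value of $v$ over its predecessors. Then $w(O)\ge L$ and $f_i(S)\ge w(S)G/L$. For $z\in(0,1)$, Jensen's inequality gives

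$$\mathbb E\,z^{w(S)}=\prod_{v\in O}(1-t+tz^{w_v})\le(1-t+tz)^L .$$

Markov's inequality with $z=\frac{\beta(1-t)}{t(1-\beta)}$ and a union bound give $\Pr[g(S)<\beta G]\le ce^{-L\,\mathrm{KL}(\beta\|t)}$, which also tends to $0$.

In both cases, $|S|\le tk+o(k)$ with probability tending to $1$. By submodularity, an optimal set for $f$ contains $\lceil\alpha k\rceil$ items of value at least $\alpha\,\mathtt{OPT}_f$. Adding them to $S$ gives the required solution. ∎

Our lower bounds share two tools. The first is the standard greedy covering argument [9].

**Lemma 3.4.** *Suppose there are at most $2^D$ objects, where $D\ge1$, and a random candidate catches each object with probability at least $\pi$. Then at most $2D/\pi$ candidates catch all objects.*

*Proof.* Repeatedly choose a candidate that catches at least a $\pi$ fraction of the remaining objects. After $\lceil D/\pi\rceil$ choices, at most $2^De^{-D}<1$ objects remain. ∎

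The second tool makes utility and fairness compete for the budget. A *coverage function* gives the fraction of a finite list of users that a set of items covers.

**Lemma 3.5.** *Let $A$ and $B$ be disjoint item sets. Let $h_0$ be a coverage function on $A$, and let $h_1,\dots,h_{c-1}$ be coverage functions on $B$, with $c\ge2$. Let $\theta=1/q$ for a fixed integer $q\ge2$. One can build in polynomial time a maximum coverage instance on $A\cup B$ with $c$ groups such that*

$$g(S)=\theta\min_{i\ge1}h_i(S\cap B),\qquad (1-\theta)^2h_0(S\cap A)\le f(S)\le h_0(S\cap A)+\theta .$$

*If singletons have $h_0$-value at most $\theta/L$ and $h_i$-value at most $1/L$ for $i\ge1$, then no item gives any group more than $\theta/L$.*

*Proof.* For $i<c$, pad the users of $h_i$ with users whom no item covers, so that $f_i=\theta h_i$. Form group $c$ from copies of the users of $h_0$ and $h_1$, so that $f_c=(1-\theta)h_0+\theta h_1$. Replicate this group's users until they make up at least a $1-\theta$ fraction of all users. Each claim follows from these formulas. ∎

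In particular,

$$f(S)\ge\alpha(1-\theta)^2\quad\Longrightarrow\quad h_0(S\cap A)\ge\alpha-3\theta. \tag{2}$$

*Proof of Theorem 3.2(b).* Below we choose constants $0<\sigma<t<1$ with $b<\alpha+t$. Given these, fix $\theta=1/q<t$ with $b<\alpha+t-4\theta$. For large $L$, let $A$ and $B$ each have $k=qL$ items, and put $h_0(S)=|S|/k$.

Fix $J\subseteq B$ with $|J|\le(t-\theta)k$. Draw a random $L$-subset $Q\subseteq B$ one item at a time. Each draw lies in $J$ with conditional probability at most $|J|/(k-L)\le t$. By Stirling's formula,

$$\Pr[|Q\cap J|\le\sigma L]\ge\Pr[\mathrm{Bin}(L,t)\le\sigma L]\ge e^{-L\,\mathrm{KL}(\sigma\|t)-o(L)}. \tag{3}$$

Lemma 3.4 gives $L$-subsets $Q_1,\dots,Q_{c-1}$, with $\ln c\le L\,\mathrm{KL}(\sigma\|t)+o(L)$, such that every such $J$ meets one of them in at most $\sigma L$ items. Apply Lemma 3.5 with $h_i(S)=|S\cap Q_i|/L$.

Suppose $|S|\le bk$ and $f(S)\ge\alpha\,\mathtt{OPT}_f$. Since $\mathtt{OPT}_f\ge(1-\theta)^2$, (2) gives $|S\cap A|\ge(\alpha-3\theta)k$. Hence $|S\cap B|\le(t-\theta)k$, so $g(S)\le\theta\sigma$. It remains to choose $\sigma$ and $t$ so that $\theta\sigma<\beta G$ and the load is at most $\lambda$.

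*Fine model.* Here $G=\theta$, and the instance has level $L$. Take $t$ slightly below $\rho(\lambda,\beta)$. Then take $\sigma<\beta$ close enough to $\beta$ that $\mathrm{KL}(\sigma\|t)<\lambda$. Both requirements hold for large $L$.

*Robust model.* Take $\lambda'<\lambda$ and $\beta'<\beta$ such that $t=\mu(\lambda',\beta')$ exceeds $b-\alpha$. Put $\sigma=te^{\lambda'-\lambda'/\beta'}<t$. By (1), $1-\sigma=(1-t)e^{\lambda'}$, so

$$\mathrm{KL}(\sigma\|t)=\lambda'\nu,\qquad\text{where }\nu=1-\sigma/\beta'.$$

The divergence is positive, so $0<\nu<1$. Set $r=\lfloor\nu L\rfloor$. For large $L$, we have $\ln c\le\lambda'r+o(r)\le\lambda r$. Finally, the set $B$ shows that $G\ge\theta(1-r/L)\ge\theta\sigma/\beta'$, so $\beta G>\theta\sigma$. ∎

## 4 Algorithms

Both algorithms spend $\ell_f\ge0$ steps on utility and $\ell_g\ge1$ steps on fairness. The utility stage is the classical greedy algorithm, whose output $S_f$ satisfies $f(S_f)\ge(1-e^{-\ell_f/k})\mathtt{OPT}_f$ [10].

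We state the bounds for exact arithmetic. Minimizing each potential only within a factor $1+1/\ell_g$ replaces $c$ by $ec$ in Theorems 4.2 and 4.5, which changes no threshold.

### 4.1 The Power Greedy Algorithm for the Robust Model

Saturate greedily reduces the sum of the groups' shortfalls from a target. We raise each shortfall to the power $r+1$. The next lemma shows that robustness to $r$ deletions pays for this exponent.

**Lemma 4.1.** *Let $h$ be monotone and submodular, and suppose $h(O\setminus R)\ge T$ whenever $|R|\le r$, where $|O|=k>r$. Put $p=r+1$ and $d(S)=(T-h(S))_+$. Then, for every $S$,*

$$\frac1k\sum_{v\in O}d(S+v)^p\le\Big(1-\frac pk\Big)d(S)^p .$$

*Proof.* We may assume $d(S)>0$. Let $\delta_v=1-d(S+v)/d(S)\in[0,1]$, and let $R$ contain the $r$ items of $O$ with the largest $\delta_v$. Since $\min\{h,T\}$ is monotone and submodular, $\sum_{v\in O\setminus R}\delta_v\ge1$. Let $\delta>0$ be the largest term of this sum.

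The function $\varphi(x)=1-(1-x)^p$ is increasing and concave on $[0,1]$, and $\varphi(0)=0$. Hence $\varphi(\delta_v)\ge\varphi(\delta)$ on $R$, and $\varphi(\delta_v)\ge\delta_v\varphi(\delta)/\delta$ on $O\setminus R$. Using $(1-\delta)^r(1+r\delta)\le1$, we obtain

$$\sum_{v\in O}\varphi(\delta_v)\ge\frac{(1+r\delta)\varphi(\delta)}{\delta}\ge\frac{(1+r\delta)-(1-\delta)}{\delta}=p .$$

The claim follows because $d(S+v)^p=(1-\varphi(\delta_v))\,d(S)^p$. ∎

**Algorithm 1: BSM-Power**, with parameter $\varepsilon\in(0,1)$.

1. Compute $S_f$, and put $\gamma=1-c^{1/(r+1)}e^{-\ell_g/k}$.
2. Let $\Gamma$ be the sorted list containing $0$ and all values $(1+\varepsilon)^jf_i(\{v\})$ with integer $0\le j\le\log_{1+\varepsilon}k$.
3. To test $T\in\Gamma$, start from $S_T=\emptyset$. For $\ell_g$ steps, add an item $v$ minimizing $\sum_i(T-f_i(S_T+v))_+^{r+1}$. Accept $T$ if $g(S_T)\ge\gamma T$.
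4. By bisection, find an accepted $T$ whose successor in $\Gamma$ is rejected or absent. Return $S_f\cup S_T$.

**Theorem 4.2.** *In the robust model, for any $0\le r<k$, Algorithm 1 returns a set $S$ of at most $\ell_f+\ell_g$ items with*

$$f(S)\ge(1-e^{-\ell_f/k})\mathtt{OPT}_f,\qquad g(S)\ge(1-\varepsilon)\big(1-c^{1/(r+1)}e^{-\ell_g/k}\big)G .$$

*It makes $O\big(nm(\ell_f+\ell_g\log(nm/\varepsilon))\big)$ calls to the users' oracles.*

*Proof.* We may assume $\gamma>0$ and $G>0$. Let $O$ attain $G$, and consider a target $T\le G$. The chosen item is at least as good as a uniformly random item of $O$. By Lemma 4.1, each step multiplies the potential by at most $e^{-p/k}$, where $p=r+1$. The potential starts at $cT^p$, so every final shortfall is at most $c^{1/p}e^{-\ell_g/k}T$. Thus every $T\le G$ is accepted.

Next, $G=f_i(Y)$ for some $i$ and some $|Y|\le k$. Therefore $G\in[w,kw]$ for $w=\max_{v\in Y}f_i(\{v\})$, and $\Gamma$ meets $[(1-\varepsilon)G,G]$. Every rejected value exceeds $G$, so bisection ends with $T\ge(1-\varepsilon)G$.

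Each greedy step makes $O(nm)$ oracle calls, and there are $O(\log|\Gamma|)$ tests. ∎

**Example 4.3.** Let $c=1000$ and $r=13$. With $\ell_f=0$, $\ell_g=k$, and $\varepsilon=0.01$, Algorithm 1 attains $0.39\,G$ without exceeding the budget.

BSM-Saturate [17] competes with the best utility among fair sets, rather than with $\mathtt{OPT}_f$. For that kind of comparison, the two objectives can share their steps.

**Theorem 4.4.** *Given $T>0$, $r<k$, $\ell\le n$, and $\varepsilon\in(0,1)$, suppose some size-$k$ set $O$ has $g_r(O)\ge T$. In time polynomial in the input size and $1/\varepsilon$, one can find a set $S$ of at most $\ell$ items such that, for every such $O$,*

$$f(S)\ge(1-e^{-\ell/k}-\varepsilon)f(O),\qquad g(S)\ge\big(1-(2c/\varepsilon)^{1/(r+1)}e^{-\ell/k}\big)T .$$

*Proof.* Build a grid from the singleton values of $f$, as in Algorithm 1. Since $f(O)\ge T>0$, the grid contains some $F\in[f(O)/(1+\varepsilon),f(O)]$. With $p=r+1$, define

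$$\Psi_j(S)=e^{j/k}\Big(1-\frac{f(S)}F\Big)_++\frac{\varepsilon e^{jp/k}}c\sum_i\Big(1-\frac{f_i(S)}T\Big)_+^p .$$

Starting from $\emptyset$, add at step $j$ an item minimizing $\Psi_j(S+v)$. Lemma 4.1 applies to the first term with exponent $1$ and to the others with exponent $p$. Hence $\Psi_\ell(S)\le\Psi_0(\emptyset)=1+\varepsilon$. Bounding each nonnegative term by $1+\varepsilon$ gives both inequalities.

Run this procedure for every positive grid value. Return the set with the largest $f$ among those meeting the fairness bound. ∎

Thus $\lceil k\ln\frac1\varepsilon+\frac k{r+1}\ln\frac{2c}\varepsilon\rceil$ items suffice for both factors to be at least $1-2\varepsilon$. Against robust competitors, the term $k\ln c$ in the size of BSM-Saturate's output is divided by $r+1$.

### 4.2 The Exponential Greedy Algorithm for the Fine Model

For small items, we use an exponential potential whose base grows as the budget is spent. Put $t=1-e^{-\ell_g/k}$.

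**Algorithm 2: BSM-Exp**, with parameter $\beta\in(0,t)$.

1. Compute $S_f$ and $M=\max_{i,v}f_i(\{v\})$.
2. Put $w=\frac{t(1-\beta)}{\beta(1-t)}>1$ and $w_j=1+(w-1)e^{-(\ell_g-j)/k}$ for $0\le j\le\ell_g$.
3. For each $T\in[k]$, define $d_i(S)=(T-f_i(S)/M)_+$ and start from $S_T=\emptyset$. At each step $j=1,\dots,\ell_g$, add an item $v$ minimizing $\sum_iw_j^{\,d_i(S_T+v)}$.
4. Return $S_f\cup S_T$ for the $T$ that maximizes $g(S_T)$.

**Theorem 4.5.** *In the fine model, suppose $L\cdot\mathrm{KL}(\beta\|t)\ge\ln c$. Algorithm 2 returns a set $S$ of at most $\ell_f+\ell_g$ items with*

$$f(S)\ge(1-e^{-\ell_f/k})\mathtt{OPT}_f,\qquad g(S)\ge(1-1/L)\,\beta\,\mathtt{OPT}_g .$$

*It makes $O(nm(\ell_f+k\ell_g))$ calls to the users' oracles.*

*Proof.* Let $O$ attain $\mathtt{OPT}_g$, and consider $T=\lfloor\mathtt{OPT}_g/M\rfloor\in[L,k]$. Fix a step $j$, the current set $S$, and a group $i$. Write $d=d_i(S)$, $\delta_v=d-d_i(S+v)\in[0,1]$, and $x=1-1/w_j$.

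Lemma 4.1 with $r=0$ gives $\sum_{v\in O}\delta_v\ge d$. Convexity gives $w_j^{-\delta_v}\le1-x\delta_v$, and also

$$e^{-x/k}\le1-x+xe^{-1/k}=w_{j-1}/w_j .$$

Therefore

$$\frac1k\sum_{v\in O}w_j^{\,d_i(S+v)}\le w_j^{\,d}\Big(1-\frac{xd}k\Big)\le\big(w_je^{-x/k}\big)^d\le w_{j-1}^{\,d}.$$

Summing over the groups shows that the potential never increases. It starts at $cw_0^T$, and direct substitution gives $w_0=t/\beta=w^{1-\beta}e^{-\mathrm{KL}(\beta\|t)}$. At the end, every group satisfies

$$w^{d_i(S_T)}\le c\,e^{-T\,\mathrm{KL}(\beta\|t)}\,w^{(1-\beta)T}\le w^{(1-\beta)T}.$$

Hence $g(S_T)\ge\beta TM\ge\beta(\mathtt{OPT}_g-M)\ge(1-1/L)\beta\,\mathtt{OPT}_g$. There are $\ell_f+k\ell_g$ greedy steps in total. ∎

*Proof of Theorem 3.2(c).* By continuity, $b$ still exceeds $b_{\mathrm P}$ when $\beta$ is replaced by a slightly larger $\beta'$. Set $\ell_f=\lceil k\ln\frac1{1-\alpha}\rceil$.

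In the robust model, run Algorithm 1 with $\varepsilon=1-\beta/\beta'$ and $\ell_g=\lceil k(\ln\frac1{1-\beta'}+\lambda)\rceil$. In the fine model, run Algorithm 2 with $\beta'$ and $\ell_g=\lceil k\ln\frac1{1-\rho(\lambda,\beta')}\rceil$.

For large level, $\ell_f+\ell_g\le bk$, and in the fine model also $(1-1/L)\beta'\ge\beta$. Theorems 4.2 and 4.5 now give the claim. ∎

## 5 Hardness of Approximation

This section proves Theorem 3.2(d). We use the following form of Feige's theorem [6], proved by Ezra et al. [5, Proposition 3.2].

**Theorem 5.1 ([5, 6]).** *Fix $z_0>1$ and $0<\eta<1/e$. Given a family $\mathcal C$ of subsets of $X$ and an integer $\kappa$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *some $\kappa$ sets cover $X$.*
- ***No:*** *for every $z\le z_0$, any $z\kappa$ sets cover at most a $1-e^{-z}+\eta$ fraction of $X$.*

We take $z_0=\ln(1/\eta)$. The No bound then holds for every $z\ge0$ and every collection of at most $z\kappa$ sets. Let $N=\max\{|X|,|\mathcal C|,2\}$, and assume $\kappa\le N$.

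### 5.1 The Common Construction

Write $b_{\mathrm P}=\ln\frac1{1-\alpha}+b_g$. Since $b<b_{\mathrm P}$, we can fix $0<b_0<b_1<b_g$ with $b<\ln\frac1{1-\alpha}+b_0$.

We choose three more constants in this order: a large integer $q$, a small $\eta$, and a large $\xi$. The level will be $\lceil\xi\ln N\rceil$, so it exceeds any prescribed constant. Put

$$H=\lfloor b_1q^2/(q-1)\rfloor+1 .$$

Then $H/q\to b_1$ as $q\to\infty$.

For an integer $D$ specified below, let $B=\mathcal C\times[D]$ and $k=\kappa D$. Fix an order on $\mathcal C$. A *view* consists of an element $x\in X$ and a nondecreasing map $\chi:\mathcal C\to[H]$. There are at most $N(N+1)^H$ views.

In a view, an item $(C,j)$ with $x\in C$ has the *label* $(\chi(C),j)$. Other items have no label. The *trace* of $S\subseteq B$ is the tuple $(J_1,\dots,J_H)$, where $J_a$ contains those $j$ for which some item of $S$ has label $(a,j)$. A trace is *full* if $J_a=[D]$ for some $a$. It is *sparse* if $|J_a|\le D/q$ for all $a$.

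**Lemma 5.2.** *Let $\eta$ be sufficiently small in terms of $b_0,b_1,q$. In the Yes case, some set $O\subseteq B$ of size $k$ has a full trace in every view. In the No case, every $S\subseteq B$ with $|S|\le b_0k$ has a sparse trace in some view.*

*Proof.* In the Yes case, take all $D$ copies of each set in a cover of size $\kappa$.

In the No case, we may assume $S\ne\emptyset$. Let $y_C$ be the fraction of the copies of $C$ that belong to $S$, so that $\sum_Cy_C\le b_0\kappa$. Call $C$ *heavy* if $y_C>1/q^2$. There are at most $b_0q^2\kappa$ heavy sets.

We claim that some $x$ lies in no heavy set and has $\sum_{C\ni x}y_C\le b_1$. Suppose not. For an integer $s$, take all heavy sets together with $s\kappa$ independent samples drawn in proportion to $y$. An element outside the heavy sets is covered by each sample with probability at least $b_1/(b_0\kappa)$. The expected uncovered fraction is therefore at most $e^{-sb_1/b_0}$. The No condition gives

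$$e^{-s-b_0q^2}-\eta\le e^{-sb_1/b_0}.$$

Since $b_1>b_0$, this fails when $s$ is large and $\eta$ is then small enough. The claim follows.

Scan the sets containing $x$ in order. Close the current interval whenever the next set would raise its $y$-weight above $1/q$. Each closed interval has weight more than $1/q-1/q^2$, so there are at most $H$ intervals. Let $\chi$ number them, and extend it monotonically to $\mathcal C$. Every interval has weight at most $1/q$, so the trace is sparse. ∎

For each model, we now construct coverage functions $h_1,\dots,h_{c-1}$ on $B$ and a constant $\omega>0$ with these properties:

- **(Y)** In the Yes case, $h_i(O)\ge\omega$ for all $i$. In the robust model, this remains true after any $r$ deletions.
- **(N)** In the No case, every $S\subseteq B$ with $|S|\le b_0k$ has $h_i(S)<\beta\omega$ for some $i$.

Each function belongs to a view, and items without a label in that view cover none of its users.

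### 5.2 Groups for the Robust Model

Each group will be protected either by duplication or by small contributions, depending on the hidden cover. A set with a sparse trace divides its budget between these two possibilities. For some group, all the budget spent on duplication is wasted.

Let $r=\lceil\xi\ln N\rceil$, $D=q^2(r+1)$, and $\omega=1-1/q^2$. Split $H=H_1+H_2$ with $H_1=\lfloor H\lambda/b_g\rfloor$. Here $b_g=\lambda+\ln\frac1{1-\beta}$, so as $q\to\infty$,

$$\frac{H_1}q\to\frac{b_1}{b_g}\lambda,\qquad\frac{H_2}q\to\frac{b_1}{b_g}\ln\frac1{1-\beta}.$$

Since $b_1<b_g$, a large $q$ gives $H_1,H_2\ge1$ and

$$\lambda':=-H_1\ln\Big(1-\frac1q-\frac1{q^2}\Big)<\lambda,\qquad1-\Big(1-\frac1q\Big)^{H_2}<\beta\omega. \tag{4}$$

A random $(r+1)$-subset of $[D]$ avoids a given set of size at most $D/q$ with probability at least $\pi=(1-1/q-1/q^2)^{r+1}$. Lemma 3.4 gives a family $\mathcal Q$ of at most $2D/\pi$ such subsets, one of which avoids any given set of size at most $D/q$. Exhaustive search implements the greedy choices in time $2^{O(D)}$.

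Create one function for each view and each tuple $(Q_1,\dots,Q_{H_1})\in\mathcal Q^{H_1}$. Its users are the vectors $(u_{H_1+1},\dots,u_H)\in[D]^{H_2}$. An item with label $(a,j)$ acts as follows:

- If $a\le H_1$, it covers all users when $j\in Q_a$, and none otherwise.
- If $a>H_1$, it covers the users with $u_a=j$.

To prove (Y), choose $a$ with $J_a=[D]$ in the trace of $O$. Deleting $r$ items removes at most $r$ labels. If $a\le H_1$, one of the $r+1$ labels from $Q_a$ survives, and the value is $1$. Otherwise, the value is at least $1-r/D\ge\omega$.

To prove (N), take a view in which the trace of $S$ is sparse. For each $a\le H_1$, choose $Q_a\in\mathcal Q$ disjoint from $J_a$. By (4), the corresponding function has value

$$1-\prod_{a>H_1}\Big(1-\frac{|J_a|}D\Big)\le1-\Big(1-\frac1q\Big)^{H_2}<\beta\omega .$$

Finally,

$$c\le1+N(N+1)^H(2D)^{H_1}e^{\lambda'(r+1)}.$$

Thus $\ln c\le\lambda'r+O(r/\xi)+O(\log r)$, which is at most $\lambda r$ for large $\xi$. Since $D=O(\log N)$, the construction takes polynomial time.

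### 5.3 Groups for the Fine Model

Let $L=\lceil\xi\ln N\rceil$, $D=q^2L$, and $\omega=1$. Since $b_1<b_g$, we can fix $t$ with $\max\{\beta,1-e^{-b_1}\}<t<\rho(\lambda,\beta)$. Then fix $\sigma\in(0,\beta)$ with $\mathrm{KL}(\sigma\|t)<\lambda$. For large $q$,

$$1-\Big(1-\frac1q-\frac1{q^2}\Big)^H\le t .$$

A candidate is a tuple of injections $\phi_1,\dots,\phi_H:[L]\to[D]$. It defines a coverage function with users $[L]$, in which label $(a,j)$ covers user $u$ exactly when $\phi_a(u)=j$. Each item covers at most one user, and a full trace covers all users.

Fix a sparse trace, and choose the injections independently and uniformly. Reveal their values one user at a time. Each user is covered with conditional probability at most $1-(1-1/q-1/q^2)^H\le t$. As in (3), at most $\sigma L$ users are covered with probability at least $\pi=e^{-L\,\mathrm{KL}(\sigma\|t)-o(L)}$. In that event, we say that the candidate catches the trace.

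There are at most $2^{HD}$ sparse traces, so Lemma 3.4 catches them all with at most $2HD/\pi$ candidates. Create one function for each view and each chosen candidate. Properties (Y) and (N) follow from Lemma 5.2. Moreover,

$$\ln c\le L\,\mathrm{KL}(\sigma\|t)+O(L/\xi)+o(L)\le\lambda L$$

for large $\xi$.

To make each greedy choice in Lemma 3.4 efficiently, fix the values $\phi_a(u)$ one at a time by the method of conditional expectations. Given a partial assignment and a trace, the sets $\phi_a^{-1}(J_a)$ are independent. Their distributions are given by sampling without replacement. Each required probability is thus a sum of at most $2^{HL}$ explicit terms. The total time is $2^{O(HD)}$, which is polynomial in $N$.

### 5.4 Completing the Reduction

*Proof of Theorem 3.2(d).* Let $A$ be a second copy of $\mathcal C\times[D]$. Define $h_0$ on the users $X\times[D]$ by letting $(C,j)$ cover $C\times\{j\}$. Each singleton has value at most $1/D$. In the Yes case, some $k$ items have $h_0$-value $1$. In the No case, apply the coverage bound to each of the $D$ copies. Concavity then gives

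$$h_0(S\cap A)\le1-e^{-|S\cap A|/k}+\eta. \tag{5}$$

Combine $h_0,h_1,\dots,h_{c-1}$ by Lemma 3.5 with $\theta=1/q$. Run the supposed algorithm on this instance, stopping it at its polynomial time bound. Accept exactly when it returns a set $S$ with

$$|S|\le bk,\qquad f(S)\ge\alpha(1-\theta)^2,\qquad g(S)\ge\beta\theta\omega .$$

In the Yes case, $\mathtt{OPT}_f\ge(1-\theta)^2$, and (Y) gives $G\ge\theta\omega$. The load is at most $\lambda$. In the fine model, $G=\theta$ and $1/D\le\theta/L$, so the promise on singletons also holds. The algorithm's guarantee therefore applies, and we accept.

In the No case, suppose we accept. Property (N) gives $|S\cap B|>b_0k$. Inequalities (2) and (5) give $e^{-|S\cap A|/k}\le1-\alpha+3\theta+\eta$. For large $q$ and small $\eta$, it follows that

$$\frac{|S|}k>b_0+\ln\frac1{1-\alpha+3\theta+\eta}>b,$$

a contradiction. The algorithm would therefore decide the problem in Theorem 5.1, implying P = NP. ∎

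## 6 Conclusions and Future Work

We determined the asymptotic budget needed to balance utility and fairness against a deletion-robust benchmark, and against the ordinary optimum when items are small. Each model has one threshold for existence and a larger one for polynomial-time computation, assuming P ≠ NP. Deterministic greedy algorithms reach the latter. The algorithms apply to all monotone submodular utilities with value oracles. The lower bounds hold for maximum coverage, and hence for facility location with 0/1 benefits.

Our results do not decide budgets exactly at the thresholds, or the optimal trade-off at a fixed small level. It also remains open whether geometric structure, such as Euclidean facility location, lowers the thresholds.
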